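# Predicting ground states from classical shadows: a proof without time evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Kueng, Torlai, Albert and Preskill proved that a classical machine learning (ML) model can predict few-body properties throughout a gapped phase from polynomially many randomized measurements. Their proof rests on quasi-adiabatic continuation and Lieb-Robinson bounds. We give a short, self-contained proof that uses neither. A single commutator inequality shows that the response to a distant perturbation is exponentially small at frequencies far from the real axis, and the three-lines theorem carries this bound through the spectral gap to zero frequency. The hypotheses, training data, sample complexity and running time are those of the original theorem. The original kernel attains the stated complexity for periodic families, but we show that it can fail to do so otherwise. Reflecting it at the boundary of the parameter space removes this restriction.

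## I. Introduction

Ground states of local Hamiltonians are hard to compute, but measurements on some of them can reveal a great deal about others. Huang, Kueng, Torlai, Albert and Preskill [1] made this precise for gapped, geometrically local Hamiltonians $H(x)$ with $m$ parameters. Their main theorem states that $m^{\mathcal O(1/\epsilon)}$ ground states, each measured once, suffice to predict few-body observables at a new $x$ with mean squared error $\epsilon$.

Two facts underlie the theorem. A function with bounded gradient can be learned from its low-frequency Fourier coefficients, and a spectral gap bounds the gradient of a ground state property independently of the system size. The difficulty lies in the second fact. Changing $x$ may change every term of the Hamiltonian, so naive perturbation theory gives a bound proportional to the volume.

All previous ways around this that we know of pass through the dynamics. They express the response of an observable as an integral over time, apply a Lieb-Robinson bound, and estimate the parts inside and outside the light cone separately. In Ref. [1] the integral comes from the spectral flow theorem and involves a specially constructed filter function.

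Here we work instead with the linear equation $[H,Q]-zQ=O$. When $z$ is far from the real axis, locality of its solution follows from an inequality of the form $\mu\le\text{const}+\lambda\mu$ with $\lambda<1$. The gap then lets us interpolate to $z=0$. Beyond linear algebra and calculus, the whole proof uses only Parseval's identity, Hoeffding's inequality and the three-lines theorem.

The next two sections describe the data, the model and the guarantee. The appendices discuss earlier work and contain the proofs.

## II. Representing quantum states by single snapshots

We use the classical shadows of Ref. [2]. Measure each qubit of an $n$-qubit state $\rho$ in an independent, uniformly random Pauli basis. The outcome $|s\rangle=\bigotimes_i|s_i\rangle$ is a product of Pauli eigenstates and has probability $3^{-n}\langle s|\rho|s\rangle$. Its *snapshot* is
$$\sigma=\bigotimes_{i=1}^n\big(3|s_i\rangle\langle s_i|-\mathbb I\big).$$
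Let $O=\sum_{i=1}^L O_i$, where each observable $O_i$ acts on at most $q$ qubits and $\sum_i\|O_i\|\le B$. Then
$$\mathbb E\,\sigma=\rho,\qquad |\operatorname{tr}(O\sigma)|\le 3^qB. \tag{1}$$
The first statement is the tensor power of the one-qubit identity $\frac13\sum_s\langle s|A|s\rangle(3|s\rangle\langle s|-\mathbb I)=A$, which can be checked on $A=\mathbb I,X,Y,Z$. The second holds because each factor of $\sigma$ has trace $1$ and trace norm $3$.

## III. Predicting ground states within a gapped phase

### A. The ML model and its guarantee

The training data are $N$ independent uniform points $x_\ell\in[-1,1]^m$, each with one snapshot $\sigma_\ell$ of the ground state $\rho(x_\ell)$. For $k\in\mathbb N^m$, where $\mathbb N=\{0,1,\dots\}$, let
$$\varphi_k(x)=\prod_{i:\,k_i>0}\sqrt2\,\cos\frac{\pi k_i(x_i+1)}2 .$$
This is the standard cosine basis, which is orthonormal and complete for the uniform distribution on the cube. The model is
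$$\hat\sigma(x)=\frac1N\sum_{\ell=1}^N\kappa(x,x_\ell)\,\sigma_\ell,\qquad \kappa(x,x')=\sum_{k\in\mathbb N^m,\ \|k\|_2\le\Lambda}\varphi_k(x)\varphi_k(x'). \tag{2}$$
It needs no knowledge of the geometry or of how $H$ depends on $x$.

**Theorem 1** (Predicting ground state representations [1]; informal). *Consider a smooth family of geometrically local Hamiltonians in finite spatial dimension with a constant spectral gap. The model (2) predicts few-body reduced density matrices of the ground state to any constant average error. The amount of data and the computation time are polynomial in $m$ and at most linear in $n$.*

Appendix C gives the precise statement and its proof.

### B. The choice of kernel

Ref. [1] uses the $l_2$-Dirichlet kernel
$$\kappa_{\rm per}(x,x')=\sum_{k\in\mathbb Z^m,\ \|k\|_2\le\Lambda}\cos\big(\pi k\cdot(x-x')\big), \tag{3}$$
of which $\kappa$ is the version with reflecting boundary conditions. The analysis in [1] differentiates a Fourier series term by term. This is legitimate when the ground state property agrees on opposite faces of the cube, but not in general.

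Our proof also covers $\kappa_{\rm per}$, as shown in Appendix D. With that kernel, $m^{\mathcal O(1/\epsilon)}$ samples suffice for periodic families and $m^{\mathcal O(1/\epsilon^2)}$ suffice for all families. A one-qubit example shows that the second exponent cannot be improved. Thus Theorem 1 holds for either kernel, but the exponent $\mathcal O(1/\epsilon)$ stated in [1] requires a change of kernel if it is to hold for all families.

## IV. Outlook

The proof separates the roles of the physical assumptions. Bounded local interactions control the response far from the real axis, the gap permits interpolation, and finite dimension serves only to sum an exponentially decaying series. The argument therefore applies to any geometry of subexponential volume growth. It would be interesting to know whether an equally short static argument handles power-law interactions, for which Ref. [3] uses specialized Lieb-Robinson bounds.

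## Appendices: a guide for the reader

Appendix A credits earlier work, and Appendix B explains the idea. Appendix C contains the complete proof, with the new argument in Section C.5. Appendix D treats the original kernel and is not needed for the model (2).

## Appendix A: Related work

### A.1 Learning ground state properties

Theorems 1–3 are due to Ref. [1], up to the choice of kernel, and so is the division of the proof into smoothness and learning. The learning step is the classical orthogonal series estimator, known in learning theory as the low-degree algorithm [4]. Using cosines for nonperiodic functions is standard in statistics [5]. Che, Gneiting and Nori [6] read Ref. [1] as assuming periodic boundary conditions, and they study positive kernels for constant $m$.

Later works obtain much better sample complexity when each term depends on a few parameters and the geometry is known [7–9]. These results do not imply Theorem 2, in which every term may depend on every parameter. The proof in [7], on which [9] builds, again starts from spectral flow.

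### A.2 Locality of response in gapped systems

The conclusion of Lemma 4 is well known. Ref. [1] derives it from spectral flow [10, 11], a Lieb-Robinson bound [12], and an integral estimate for the filter function from [11]. Moon and Ogata [13] reach the filtered integral by differentiating the stationarity of the ground state. Gaussian filters give exponential decay with distance [14].

The closest predecessor of our argument is that of Wang and Hazzard [3], which already avoids spectral flow. They view the static response as the value at zero of an analytic function of frequency, and bound it by complex analysis. We take this idea from them. They write the function as a Laplace transform, insert a Lieb-Robinson bound, split the time integral, and average the logarithm of the result over a circle.

We replace those steps, including the Lieb-Robinson theorem, by Lemma 3 and one application of the three-lines theorem. Up to constants, Lemma 3 could be deduced from a Lieb-Robinson bound. The gain is that its direct proof needs no differential equation, iteration or sum over paths.

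That proof has antecedents too. Removing the terms that touch a test operator is the first step in standard proofs of Lieb-Robinson bounds [15, 16]. Liggett uses analogous resolvent estimates to construct classical particle systems [17]. Ref. [18] derives a Lieb-Robinson bound from the Combes-Thomas resolvent estimate.

## Appendix B: Proof idea for the prediction guarantee

By first-order perturbation theory, a directional derivative of $\operatorname{tr}(O\rho(x))$ equals $-\sum_jF_j(0)$. Here $F_j(z)$ is the response of $O$ to the $j$-th Hamiltonian term at complex frequency $z$.

Far from the real axis, $F_j$ is exponentially small in the distance between that term and $O$. This uses only locality. On the other hand, $F_j$ is a rational function whose poles are real and lie outside $(-\gamma,\gamma)$, where $\gamma$ is the gap.

In the variable $w=z^2$, the even part of $F_j$ is therefore small on a vertical line to the left of the origin, and bounded up to a vertical line on the right. The three-lines theorem makes $F_j(0)$ exponentially small. Summing over $j$ bounds the gradient, and a bounded gradient leaves only $m^{\mathcal O(1/\epsilon)}$ coefficients to estimate.

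## Appendix C: Proof of the prediction guarantee

We use the assumptions of Ref. [1], with lengths measured in units of the interaction range. The constants $b,d,q,\gamma$ are independent of $n$ and $m$, and $\mathcal O(\cdot)$ may depend on them.

- **(a) Geometry.** $H(x)=\sum_jh_j(x)$, where the Hermitian term $h_j(x)$ acts within a fixed set $S_j$ of diameter at most $1$. For each site and each $r\ge0$, at most $b(1+r)^d$ indices $j$ have $S_j$ at distance at most $r$ from that site.
- **(b) Smoothness.** Each $h_j$ is continuously differentiable on $[-1,1]^m$, with $\|h_j\|\le1$ and $\|\partial_uh_j\|\le1$ for every unit vector $u\in\mathbb R^m$.
- **(c) Gap.** The lowest eigenvalue of $H(x)$ is separated from the rest of the spectrum by at least $\gamma>0$. We may take $\gamma\le1$. The ground state is $\rho=P/\operatorname{tr}P$, where $P$ projects onto the ground space, which may have any dimension.
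- **(d) Observable.** $O=\sum_{i=1}^LO_i$ with $\sum_i\|O_i\|\le B$. Each $O_i$ acts on at most $q$ qubits, which may be far apart.

Throughout, $\mathbb E_x$ denotes the uniform average over the cube.

**Theorem 2** (Theorem 1 in detail). *Assume (a)–(d), and let $m\ge2$, $0<\epsilon\le B^2$ and $0<\delta<1$. With $\Lambda^2=\Theta(B^2/\epsilon)$ and*
$$N=m^{\mathcal O(B^2/\epsilon)}\log(2/\delta)$$
*single snapshots, the model (2) satisfies*
$$\mathbb E_x\big|\operatorname{tr}(O\hat\sigma(x))-\operatorname{tr}(O\rho(x))\big|^2\le\epsilon \tag{4}$$
*with probability at least $1-\delta$. Training and prediction take time $(n+L)\,m^{\mathcal O(B^2/\epsilon)}\log(2/\delta)$.*

The bounds in [1, Theorem 3] carry an additional factor $B^2$, which is immaterial because rescaling $O$ and $\epsilon$ sets $B=1$. If $\epsilon>B^2$, predicting zero suffices. If $m=1$, the bounds hold with $m$ replaced by $2$.

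As in [1], we first prove a statement about arbitrary families of states.

**Theorem 3.** *Let $\rho(x)$ be a continuously differentiable family of states, and let $O$ satisfy (d). Suppose that $f(x)=\operatorname{tr}(O\rho(x))$ obeys $\mathbb E_x\|\nabla f\|_2^2\le C$. Take $\Lambda^2=C/\epsilon$ and*
$$N\ge 8\cdot9^q\,\frac{B^2}{\epsilon}\,J\log\frac{4J}\delta,\qquad\text{where } J=(2m+2)^{\Lambda^2}. \tag{5}$$
*Then (4) holds with probability at least $1-\delta$. Training and prediction take $\mathcal O(N(n+L+mJ))$ arithmetic operations.*

Sections C.1–C.4 prove Theorem 3. Section C.5 bounds the gradient and deduces Theorem 2.

### C.1 Splitting the prediction error

Let $\mathcal K=\{k:\|k\|_2\le\Lambda\}$ and $y_\ell=\operatorname{tr}(O\sigma_\ell)$, and put
$$f_k=\mathbb E_x[\overline{\varphi_k}f],\qquad \hat f_k=\frac1N\sum_{\ell}\overline{\varphi_k(x_\ell)}\,y_\ell .$$
The complex conjugates matter only in Appendix D. Since $\operatorname{tr}(O\hat\sigma(x))=\sum_{k\in\mathcal K}\hat f_k\varphi_k(x)$, Parseval's identity shows that the error in (4) equals
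$$\sum_{k\notin\mathcal K}|f_k|^2+\sum_{k\in\mathcal K}|\hat f_k-f_k|^2. \tag{6}$$
We bound each sum by $\epsilon/2$.

### C.2 Bounding the truncation error

**Lemma 1** (Truncation error). $\sum_{k\notin\mathcal K}|f_k|^2\le 4C/(\pi^2\Lambda^2)\le\epsilon/2$.

*Proof.* Fix $i$. For $k_i>0$, let $\psi_k$ be $\varphi_k$ with its $i$-th cosine replaced by a sine. These functions are orthonormal and vanish at $x_i=\pm1$. Integration by parts gives $\mathbb E_x[\psi_k\,\partial_if]=-\frac\pi2k_if_k$. By Bessel's inequality,
$$\frac{\pi^2}4\sum_kk_i^2|f_k|^2\le\mathbb E_x|\partial_if|^2 .$$
Sum over $i$ and use $\|k\|_2>\Lambda$ outside $\mathcal K$. ∎

### C.3 Bounding the sampling error

Let $D=\lfloor\Lambda^2\rfloor$. Every $k\in\mathcal K$ has integer entries, so $\|k\|_1\le\|k\|_2^2\le D$. Hence $k$ is a sum of $D$ vectors from $\{0,e_1,\dots,e_m\}$. It follows that $|\mathcal K|\le(m+1)^D$ and $|\varphi_k|^2\le2^D$, so
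$$|\mathcal K|\le J,\qquad |\varphi_k(x)|^2\le J/|\mathcal K|\quad\text{for all }k\in\mathcal K. \tag{7}$$

**Lemma 2** (Sampling error). *Under (5) and (7), $\sum_{k\in\mathcal K}|\hat f_k-f_k|^2\le\epsilon/2$ with probability at least $1-\delta$.*

*Proof.* By (1) and (7), $\hat f_k$ is an average of $N$ independent variables with mean $f_k$ and modulus at most $a$, where $a^2=9^qB^2J/|\mathcal K|$. By Hoeffding's inequality, its real and imaginary parts each deviate from their means by more than $t$ with probability at most $2e^{-Nt^2/(2a^2)}$. For $t^2=\epsilon/(4|\mathcal K|)$, this is at most $\delta/(2J)$. Take a union bound over the $2|\mathcal K|$ parts. ∎

### C.4 Cost of training and prediction

Training consists of storing the data, in time $\mathcal O(N(n+m))$. To predict, we compute each $y_\ell$ in time $\mathcal O(L)$, using the product form of $\sigma_\ell$, and each $\kappa(x,x_\ell)$ in time $\mathcal O(mJ)$. This proves Theorem 3. ∎

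### C.5 From the spectral gap to a bounded gradient

In the next two lemmas, $O$ is a single observable with $\|O\|\le1$ that acts within a nonempty set of at most $q$ qubits. Let $r_j$ be the distance from this set to $S_j$. By (a), each $S_j$ meets $S_k$ for at most $\Delta=2^db$ indices $k$, and these indices satisfy $r_k\ge r_j-1$. Put $M=4\Delta+2$.

**Lemma 3** (Locality away from the real axis). *If $|\operatorname{Im}z|\ge M$, the equation $[H,Q]-zQ=O$ has a unique solution $Q$. For every $j$ and every operator $A$ on $S_j$ with $\|A\|\le1$,*
$$\|[A,Q]\|\le2^{-r_j}.$$

*Proof.* For any Hermitian $H'$ and any matrix $T$,
$$|\operatorname{Im}z|\,\|T\|\le\big\|[H',T]-zT\big\|. \tag{8}$$
Indeed, take unit singular vectors with $T\xi=\|T\|\eta$ and $T^\dagger\eta=\|T\|\xi$. Then
$$\langle\eta|\big([H',T]-zT\big)|\xi\rangle=\|T\|\big(\langle\eta|H'|\eta\rangle-\langle\xi|H'|\xi\rangle-z\big),$$
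whose imaginary part is $-\|T\|\operatorname{Im}z$. In particular, the linear map $Q\mapsto[H,Q]-zQ$ is invertible.

Let $\mu$ be the maximum of $2^{r_j}\|[A,Q]\|$ over all $j$ and $A$ as in the statement, and fix a maximizing pair. Let $H'$ be the sum of the terms $h_k$ with $S_k\cap S_j=\emptyset$. Since $H'$ commutes with $A$, the matrix $T=[A,Q]$ satisfies
$$[H',T]-zT=\big[A,[H',Q]-zQ\big]=[A,O]-\sum_{k:\,S_k\cap S_j\neq\emptyset}\big[A,[h_k,Q]\big].$$
The commutator $[A,O]$ vanishes unless $r_j=0$, so its norm is at most $2\cdot2^{-r_j}$. Each summand has norm at most $2\|[h_k,Q]\|\le2\mu2^{-r_k}\le4\mu2^{-r_j}$. Apply (8) and multiply by $2^{r_j}$ to obtain
$$(4\Delta+2)\,\mu\le2+4\Delta\mu .$$
Thus $\mu\le1$. ∎

We use the **three-lines theorem** [19, Theorem 12.8] in the following form. Let $G$ be bounded and analytic on the strip $a\le\operatorname{Re}w\le a'$. Suppose $|G|\le s$ on the left edge and $|G|\le s'$ on the right edge. Then $|G(\theta a+(1-\theta)a')|\le s^\theta (s')^{1-\theta}$ for $0\le\theta\le1$.

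**Lemma 4** (Gradient bound). *Under (a)–(c), $\rho(x)$ is continuously differentiable, and $\|\nabla\operatorname{tr}(O\rho(x))\|_2\le c_*$ for all $x$. The constant $c_*\ge1$ depends only on $b,d,q,\gamma$.*

*Proof. First-order perturbation theory.* The ordered eigenvalues $E_1\le E_2\le\cdots$ are continuous in $x$, and no $E_\alpha-E_1$ takes a value in $(0,\gamma)$. Hence $P$ has constant rank. Locally it is the integral of the resolvent of $H$ around a fixed circle, so it is continuously differentiable.

Fix $x$ and a unit vector $u$. Write a dot for $\partial_u$, and put $v_j=\dot h_j$. Work in an eigenbasis of $H(x)$, in which $\rho=\operatorname{diag}(p_\alpha)$. Differentiating $P^2=P$ shows that $\dot\rho_{\beta\alpha}=0$ when $p_\alpha=p_\beta$. Differentiating $[H,\rho]=0$ gives
$$(E_\beta-E_\alpha)\,\dot\rho_{\beta\alpha}=(p_\beta-p_\alpha)\sum_j(v_j)_{\beta\alpha}.$$
Therefore $\operatorname{tr}(O\dot\rho)=-\sum_jF_j(0)$, where
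$$F_j(z)=\sum_{p_\alpha\ne p_\beta}\frac{c_{\alpha\beta}}{\omega_{\alpha\beta}-z},\qquad \omega_{\alpha\beta}=E_\alpha-E_\beta,\qquad c_{\alpha\beta}=(p_\beta-p_\alpha)(v_j)_{\beta\alpha}O_{\alpha\beta}.$$
Every frequency in this sum satisfies $|\omega_{\alpha\beta}|\ge\gamma$. The rows and columns of $v_j$ and $O$ have Euclidean norm at most $1$, so the Cauchy-Schwarz inequality gives
$$\sum|c_{\alpha\beta}|\le\sum_{\alpha,\beta}(p_\alpha+p_\beta)\,|(v_j)_{\beta\alpha}|\,|O_{\alpha\beta}|\le2. \tag{9}$$

*Locality.* The solution in Lemma 3 has entries $Q_{\alpha\beta}=O_{\alpha\beta}/(\omega_{\alpha\beta}-z)$. Thus $F_j(z)=\operatorname{tr}([\rho,v_j]Q)=\operatorname{tr}(\rho[v_j,Q])$. Lemma 3 with $A=v_j$ yields
$$|F_j(z)|\le2^{-r_j}\qquad\text{for }|\operatorname{Im}z|\ge M. \tag{10}$$

*Interpolation.* Define
$$G_j(w)=\sum_{p_\alpha\neq p_\beta}\frac{c_{\alpha\beta}\,\omega_{\alpha\beta}}{\omega_{\alpha\beta}^2-w},\qquad\text{so that}\qquad G_j(z^2)=\frac{F_j(z)+F_j(-z)}2 .$$
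On the half-plane $\operatorname{Re}w\le\gamma^2/2$ we have $|\omega_{\alpha\beta}^2-w|\ge\omega_{\alpha\beta}^2/2$. So $G_j$ is analytic there, and $|G_j|\le4/\gamma$ by (9).

On the line $\operatorname{Re}w=-M^2$, both square roots $z$ of $w$ satisfy $(\operatorname{Im}z)^2=M^2+(\operatorname{Re}z)^2\ge M^2$. So $|G_j|\le2^{-r_j}$ on this line, by (10).

The three-lines theorem, together with $4/\gamma\ge1$, now gives
$$|F_j(0)|=|G_j(0)|\le\frac4\gamma\,2^{-\theta r_j},\qquad\theta=\frac{\gamma^2}{\gamma^2+2M^2}.$$
By (a), at most $qb(r+2)^d$ indices have $r\le r_j<r+1$. Hence, for every unit vector $u$,
$$|\operatorname{tr}(O\dot\rho)|\le\frac{4qb}\gamma\sum_{r=0}^\infty(r+2)^d\,2^{-\theta r}=:c_*. \qquad ∎$$

*Proof of Theorem 2.* Apply Lemma 4 to each nonzero term $O_i/\|O_i\|$ and sum. This gives $\|\nabla f\|_2\le c_*B$. Theorem 3 with $C=c_*^2B^2$ then has $J=m^{\mathcal O(B^2/\epsilon)}$. Since $m\ge2$ and $B^2/\epsilon\ge1$, the factors $8\cdot 9^qB^2/\epsilon$ and $\log(2J)$ arising in (5) are also $m^{\mathcal O(B^2/\epsilon)}$. ∎

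*Proof of Theorem 1.* Fix a set of $q$ qubits, and let $R(x)$ be the marginal of $\hat\sigma(x)-\rho(x)$ on it. Then
$$\|R\|_1^2\le2^q\operatorname{tr}R^2=\sum_W\big(\operatorname{tr}(WR)\big)^2,$$
where $W$ runs over the $4^q$ Pauli operators on that set. Apply Theorem 2 to each $W$ with error $\epsilon^2/4^q$ and failure probability $\delta/4^q$. With probability at least $1-\delta$, we obtain $\mathbb E_x\|R\|_1\le\epsilon$. ∎

As in [1], this guarantee is for any fixed observable or subsystem. A union bound covers all $q$-qubit subsystems at once, at the cost of a factor $\mathcal O(\log n)$ in $N$.

## Appendix D: Sample complexity of the unreflected kernel

**Proposition 1.** *Replace $\kappa$ in (2) by the kernel $\kappa_{\rm per}$ of (3).*

1. *If $H(x)$ agrees on opposite faces of the cube, Theorem 2 holds unchanged.*
2. *For every family satisfying (a)–(d), Theorem 2 holds with $\Lambda=\Theta(B^2/\epsilon)$ and with exponent $\mathcal O(B^4/\epsilon^2)$.*
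3. *There is a one-qubit family satisfying (a)–(d), with $B=1$, that has the following property. Let $\epsilon\le1/200$, let $D_0=\lfloor(\frac1{2\pi^2\epsilon}-1)^2\rfloor$, and suppose $40N^2\le\binom m{D_0}$. Then, with probability at least $0.9$, (4) fails for every cutoff $\Lambda$. Thus $N=m^{\Omega(1/\epsilon^2)}$ is necessary as $m\to\infty$.*

*Proof.* Use the basis $\varphi_k(x)=e^{\mathrm i\pi k\cdot x}$ with $k\in\mathbb Z^m$. Now $|\mathcal K|\le(2m+1)^{\lfloor\Lambda^2\rfloor}$ and $|\varphi_k|=1$, so (6), (7) and Lemma 2 remain valid. For parts 1 and 2 we only need to bound the truncation error, with $C=c_*^2B^2$.

Fix $i$, put $g=\partial_if$, and let $k'$ be $k$ with its $i$-th entry set to zero. Integration by parts gives
$$\mathrm i\pi k_if_k=g_k-(-1)^{k_i}g_{k'}. \tag{11}$$

*Part 1.* The integral of $g$ over $x_i$ vanishes, so $g_{k'}=0$. Parseval's identity gives $\pi^2\sum_k\|k\|_2^2|f_k|^2\le C$. The truncation error is therefore at most $\epsilon/2$ when $\Lambda^2=C/\epsilon$.

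*Part 2.* We have $\sum_{t\in\mathbb Z\setminus\{0\}}\min(t^{-2},\Lambda^{-2})\le2\int_0^\infty\min(t^{-2},\Lambda^{-2})\,\mathrm dt=4/\Lambda$. Hence (11) implies
$$\sum_k\min\Big(1,\frac{k_i^2}{\Lambda^2}\Big)|f_k|^2\le\frac2{\pi^2}\sum_{k:\,k_i\neq0}\min(k_i^{-2},\Lambda^{-2})\big(|g_k|^2+|g_{k'}|^2\big)\le\frac2{\pi^2}\Big(\frac1{\Lambda^2}+\frac4\Lambda\Big)\mathbb E_x|g|^2.$$
Sum over $i$, noting that $\sum_i\min(1,k_i^2/\Lambda^2)\ge1$ outside $\mathcal K$. For $\Lambda=3C/\epsilon\ge1$, the truncation error is at most $10C/(\pi^2\Lambda)\le\epsilon/2$.

*Part 3.* Take
$$H(x)=-\tfrac{x_1}2Z-\sqrt{1-x_1^2/4}\;X,\qquad O=Z,$$
where $x_1$ is the first coordinate of $x$. The gap is $2$, and $f(x)=x_1/2$. The only nonzero coefficients are at $k=te_1$ with $t\neq0$, where $|f_k|=1/(2\pi|t|)$.

Let $\mathcal I$ consist of the $K=\binom m{D_0}$ vectors in $\{0,1\}^m$ with $D_0$ ones. Since $D_0\ge2$, we have $f_k=0$ on $\mathcal I$. Consider the $N\times N$ Hermitian matrix
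$$\Gamma_{\ell\ell'}=\sum_{k\in\mathcal I}e^{\mathrm i\pi k\cdot(x_\ell-x_{\ell'})}.$$
Its diagonal entries equal $K$. By orthonormality, its off-diagonal entries have mean squared modulus $K$. Markov's inequality gives $\|\Gamma-K\mathbb I\|_F\le K/2$ with probability at least $1-4N^2/K\ge0.9$.

Suppose that this event occurs and that (4) holds for some $\Lambda$. The truncation error is at least $1/(2\pi^2(\Lambda+1))$, which forces $\Lambda^2\ge D_0$. So $\mathcal K$ contains $e_1$ and all of $\mathcal I$. By (6),
$$\epsilon\ge\sum_{k\in\mathcal I}|\hat f_k|^2=\frac{y^{\mathsf T}\Gamma y}{N^2}\ge\frac{K\|y\|_2^2}{2N^2}\ge\|y\|_2^2\ge|\hat f_{e_1}|^2.$$
Equation (6) also gives $|\hat f_{e_1}-f_{e_1}|^2\le\epsilon$. Together these imply $1/(2\pi)\le2\sqrt\epsilon$, which is false for $\epsilon\le1/200$. ∎

Part 3 uses no property of the labels $y_\ell$, so it holds even if exact expectation values replace the snapshots.
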